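\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\MAR}{MAR$_{T,X,Q}$}
\DeclareMathOperator{\expit}{expit}

\title{Elementary large-sample theory for the competing risks Cox model
with missing cause of failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In competing risks studies the cause of failure may be missing for many cases,
while other characteristics of those cases are recorded. Nevo, Nishihara, Ogino
and Wang proposed a partial likelihood for this situation. Their main result is
that its maximizer is consistent and asymptotically normal, with a covariance
matrix that a sandwich formula estimates consistently. We give a short proof of
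all three assertions. After each relative risk is divided by its population
mean, the partial likelihood is an ordinary parametric likelihood up to an error
that one lemma on double sums controls. The only limit theorems required are the
classical central limit theorem and the law of large numbers on a compact
parameter set. No martingales, concavity, or convergence uniform in time are
used. Covariates may be time-dependent and unbounded, and the probability of a
missing cause is left unspecified. The same proof applies to the companion
estimator for causes that are not missing at random.
\end{abstract}

\section{Introduction}
Many diseases are divided into molecular subtypes, and a risk factor may act
differently on each. In a cohort study the subtypes are competing causes of
failure, each with its own Cox model. Determining the subtype usually requires a
tissue sample, so it is often unknown. \citet{dewanji} and \citet{gr} developed
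partial likelihood methods for missing causes, which were compared by \citet{lt}.
These methods rest on a missing-at-random (MAR) assumption given the event time
and, possibly, the covariates.

\citet{nevo} allowed the missingness to depend also on auxiliary variables
measured only in cases, such as tumor location. They showed that the maximizer
of a suitable partial likelihood is consistent and asymptotically normal, and
that a robust sandwich estimator of its covariance is consistent. For details
and proofs they refer to a web appendix. That appendix is not in the arXiv
version and we have not seen it. We therefore state our own regularity
conditions, and compare our argument with the published methods for results of
this kind.

Those methods use substantial machinery. \citet{tsiatis} relied on weak
convergence of processes indexed by time. \citet{ag} combined concavity,
Lenglart's inequality, a martingale central limit theorem and a law of large
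numbers uniform in time, and \citet{ps} extended their theory to nonconcave
log-likelihoods. The simplest proof we know for the ordinary Cox model is that
of \citet{hp}. It avoids uniformity in time, but it keeps the martingale central
limit theorem and depends on concavity, which fails when subtypes are missing.
The sandwich estimator comes from a further argument, which represents the score
by independent terms \citep{bailey,rc,lw}.

Our goal is to obtain the whole result from one elementary lemma. We first divide
the relative risks by their population mean. This is the familiar least
favorable submodel of profile likelihood theory \citep{sw,mv}; \citet{kn} also
approximate Cox's likelihood by replacing the risk set average with its mean.
What remains are sums over pairs of subjects, which we bound by the
orthogonality argument of \citet{hoeffding}. Such bounds have been applied to
Cox scores before, for example in arXiv:2612.25481. Our contribution is to
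arrange these devices so that the same two double sums give consistency, the
limit of the Hessian, normality and the sandwich estimator.

Section~\ref{S:model} sets out the model. Section~\ref{S:mar} states the main
result, and Section~\ref{S:nmar} carries it over to subtypes that are not missing
at random (NMAR). Section~\ref{S:ex} illustrates the conditions, and
Section~\ref{S:disc} concludes. The complete proof of the main result is in
Appendix~\ref{A:proof}.

\section{Models and notation}\label{S:model}
We observe independent and identically distributed records $D_1,\dots,D_n$, and
omit the subscript for a generic subject. Let $T\in(0,\tau]$ be the follow-up
time, $\delta$ the event indicator, $\xi(t)=I\{T\ge t\}$ the at-risk indicator,
and $X(t)$ a jointly measurable covariate process. A case has a subtype
$Y\in\{1,\dots,K\}$ and auxiliary covariates $Q$. The hazard of subtype $k$ is
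$\lambda_{01}(t)r_k(t,X(t);\theta)$, where
\[
r_k(t,x;\theta)=\alpha_k(t;\eta)\exp(\beta_k^\top x),\qquad
\alpha_k>0,\quad \alpha_1=1,
\]
and $\lambda_{01}$ is unspecified. Censoring is independent given the covariates.
For an event of subtype $k$ at time $t$ with covariate value $x$, the vector $Q$
has density $\nu_k(q,x,t;\psi)$ with respect to a $\sigma$-finite measure $m$, so
it may be discrete, continuous or mixed. The set where $\nu_k>0$ does not depend
on $\psi$. The parameter is $\theta=(\beta,\eta,\psi)$, with true value
$\theta_0$.

Let $O$ indicate that the subtype is observed. Assumption \MAR{} says that the
conditional probability of $O=1$ for a case is a function $\pi(t,x,q)$ that does
not involve $Y$. We assume no model for $\pi$.

For each case we see $Z=(Q,OY)$, where $OY=0$ codes a missing subtype. For
$z=(q,k)$, define a function $g$ and a measure $\mu_{t,x}$ by
\[
\begin{array}{lll}
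g(t,x,z;\theta)=\nu_kr_k, &
\mu_{t,x}(dq,k)=\pi(t,x,q)\,m(dq), & k\ge1,\\[4pt]
g(t,x,z;\theta)=\sum_{l=1}^K\nu_lr_l,\quad &
\mu_{t,x}(dq,0)=\{1-\pi(t,x,q)\}\,m(dq),\quad & k=0.
\end{array}
\]
Since $\pi+(1-\pi)=1$ and each $\nu_k$ integrates to one,
\begin{equation}\label{mass}
\int g(t,x,z;\theta)\,\mu_{t,x}(dz)=\sum_{k=1}^Kr_k(t,x;\theta)
\qquad\text{for every }\theta .
\end{equation}
Multiply the hazard of subtype $k$ by the conditional probabilities of $Q$ and
$O$, and sum over $k$ when $O=0$. Under \MAR, this shows that an event with
$Z\in dz$ has hazard $\lambda_{01}(t)g(t,x,z;\theta_0)\mu_{t,x}(dz)$. In
integrated form,
\begin{equation}\label{model}
E\{\delta\phi(T,Z)\}=E\int_0^\tau\!\!\int
\phi(t,z)\,\xi(t)\,g(t,X(t),z;\theta_0)\,\mu_{t,X(t)}(dz)\,\lambda_{01}(t)\,dt
\end{equation}
for every $\phi(t,z)\ge0$, which may also depend on the covariates up to time
$t$. This says that the density of an event is its hazard times the probability
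of being at risk, and it is the form in which we use the model.

Finally, put
\[
R_i(t;\theta)=\xi_i(t)\sum_{k=1}^Kr_k(t,X_i(t);\theta),\qquad
\bar R=\frac1n\sum_{i=1}^nR_i,\qquad s(t;\theta)=ER(t;\theta).
\]
Let $F(dt)=P(\delta=1,\,T\in dt)$, and let $F_n$ put mass $\delta_i/n$ at $T_i$.
Both measures have total mass at most one. By \eqref{mass} and \eqref{model},
\begin{equation}\label{F}
F(dt)=s(t;\theta_0)\lambda_{01}(t)\,dt .
\end{equation}

\section{Large-sample inference under weaker MAR}\label{S:mar}
Write $g_i(\theta)=g(T_i,X_i(T_i),Z_i;\theta)$ for a case, and $g_i=1$ otherwise.
The partial likelihood that \citet{nevo} call $L^\star_{Q2}$ is
\begin{equation}\label{lik}
L(\theta)=\prod_{i:\,\delta_i=1}\frac{g_i(\theta)}{n\bar R(T_i;\theta)} .
\end{equation}
Its logarithm need not be concave. Take $K=2$, $\alpha_2=1$, $\nu_1=\nu_2$ and two
subjects: a case with missing subtype and $x=1$, and a subject with $x=0$ who is
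censored later. Along $\beta_1=-\beta_2=b$, $L$ is proportional to
$\cosh b/(1+\cosh b)$, which has a strict minimum at zero.

Let $\hat\theta$ be a measurable maximizer of $L$ over $\Theta$, the closure of a
bounded open set containing $\theta_0$. A dot or $\partial$ denotes a derivative
in $\theta$, and $a^{\otimes2}=aa^\top$. The score residual of \citet{lw} and its
population version are the following functions of $\theta$:
\[
\hat W_i=\delta_i\,\partial\log\frac{g_i}{\bar R(T_i)}
 -\int\partial\Big(\frac{R_i}{\bar R}\Big)\,dF_n,\qquad
W_i=\delta_i\,\partial\log\frac{g_i}{s(T_i)}
 -\int\partial\Big(\frac{R_i}{s}\Big)\,dF .
\]
The sandwich estimator is $\hat A^{-1}\hat B\hat A^{-1}$ and its target is
$A^{-1}BA^{-1}$, where
\begin{align*}
\hat A&=-\frac1n\,\partial^2\log L(\hat\theta), &
\hat B&=\frac1n\sum_{i=1}^n\hat W_i(\hat\theta)^{\otimes2},\\
A&=-E\Big\{\delta_1\,\partial^2\log\frac{g_1}{s(T_1)}\Big\}\Big|_{\theta_0}, &
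B&=E\,W_1(\theta_0)^{\otimes2}.
\end{align*}

For a function $f$ of $\theta$, let $|f|_\infty=\sup_\Theta|f|$, with $|\cdot|$ the
Euclidean norm, and let $\|f\|=|(f,\dot f,\ddot f)|_\infty$. Our regularity
conditions are as follows.
\begin{itemize}
\item[(A1)] $P(T=\tau)>0$, and $|X(t)|\le X^*$ for all $t\le T$, where $X^*$ is a
finite random variable.
\item[(A2)] The functions $\alpha_k$ and $\nu_k$ have two derivatives in $\theta$,
continuous up to the boundary of $\Theta$. With
$v=\log\{g_1(\theta)/g_1(\theta_0)\}$, the quantities
\[
\sup_tE\|R(t)\|,\qquad \int E\|R(t)\|^2\,F(dt),\qquad E\|v\|,\qquad
E|\dot v|_\infty^2
\]
are finite.
\item[(A3)] The matrix $A$ is nonsingular. For $\theta\ne\theta_0$, the ratio
$g_1(\theta)/g_1(\theta_0)$ is not almost surely a function of $T_1$ alone on
$\{\delta_1=1\}$.
\end{itemize}
The second part of (A3) is identifiability: a factor depending only on time could
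be absorbed into $\lambda_{01}$.

\begin{theorem}\label{thm}
Under \MAR{} and (A1)--(A3):
\begin{itemize}
\item[(i)] $\hat\theta\to\theta_0$ in probability;
\item[(ii)] $\sqrt n(\hat\theta-\theta_0)\to N(0,A^{-1}BA^{-1})$ in distribution;
\item[(iii)] $\hat A\to A$ and $\hat B\to B$ in probability, so the sandwich
estimator is consistent.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{A:proof}, starts by dividing the numerator and
denominator of each factor of \eqref{lik} by $s(T_i;\theta)$. This leaves $L$
unchanged. The numerator becomes a conditional density for the case's data given
the event time, and the risk set average becomes an average of terms with mean
one for every $\theta$. That average matters only at the event times, and each
event time is independent of all its terms but one.

The theorem also has a local form, for an unrestricted parameter space. Suppose
that (A1) holds, (A2) holds near $\theta_0$, and $A$ is nonsingular. Then the
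conclusions hold for the maximizer over any sufficiently small fixed ball about
$\theta_0$.

The next statement is not needed for Theorem~\ref{thm}, but it covers the other
customary variance estimators. It is proved in Appendix~\ref{A:info}.

\begin{proposition}\label{prop}
Assume \MAR, (A1), (A2), and that $\int\|g(t,x,z)\|\,\mu_{t,x}(dz)<\infty$ for all
$t,x$, which is automatic if $Q$ takes finitely many values. Then
\[
A=B=E\big[\delta_1\,\partial\log\{g_1/s(T_1)\}\big]^{\otimes2}
\quad\text{at }\theta_0 .
\]
If (A3) also holds, the limiting covariance is $A^{-1}$. It is consistently
estimated by $\hat A^{-1}$, and also by the sandwich that keeps only the first
term of each $\hat W_i$.
\end{proposition}

\section{Large-sample inference under NMAR}\label{S:nmar}
When there are no auxiliary covariates, \citet{nevo} model the probability of
observing subtype $k$ as $\pi(t,x,k;\gamma)\in(0,1)$. Take
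$\theta=(\beta,\eta,\gamma)$ and $Z=OY$, let $\mu_{t,x}$ be counting measure on
$\{0,\dots,K\}$, and set
\[
g(t,x,k;\theta)=\pi(t,x,k;\gamma)\,r_k\quad(k\ge1),\qquad
g(t,x,0;\theta)=\sum_{k=1}^K\{1-\pi(t,x,k;\gamma)\}\,r_k .
\]
Then \eqref{lik} is their likelihood $L^\star_Y$, and \eqref{mass} and
\eqref{model} hold as before. Our proofs use the missingness mechanism only
through these two identities. Theorem~\ref{thm} and Proposition~\ref{prop}
therefore hold for $L^\star_Y$, with the model for $\pi$ in place of \MAR{} and
with $\pi$ in place of $\nu_k$ in (A2).

\section{Examples}\label{S:ex}
Consider first the simulation model of \citet{nevo}. It has two subtypes with
Weibull hazards, binary $X$ and $Q$, $P(Q=1\mid Y=k)=\expit(\psi_k)$,
$\alpha_2=\eta_1t^{\eta_2}$ and $\pi>0$. Censoring is exponential and follow-up
ends at a fixed time, so (A1) holds. Let $\eta$ range over a compact subset of
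$(0,\infty)^2$. Then $\|R(t)\|$ is bounded, and $\|v\|+|\dot v|_\infty^2$ is at
most a constant times the integrable variable $\delta(1+\log^2T)$. This gives
(A2). For an observed subtype $k$,
\[
\log g=\beta_kx+\psi_kq-\log(1+e^{\psi_k})+I\{k=2\}(\log\eta_1+\eta_2\log t).
\]
Suppose that an increment or a directional derivative of this expression in
$\theta$ depends only on $t$. Varying $x$ and $q$ shows that $\beta$ and $\psi$ do
not move. Comparing $k=1$ with $k=2$ then shows that $\eta$ does not move. Together
with the formula for $A$ in Proposition~\ref{prop}, this gives (A3).

Next, let $r_k=\exp(\theta^\top w_k)$ for known vectors $w_k=w_k(t,x)$, as when
$\log\alpha_k$ is piecewise constant. Here the conditions on $R$ follow locally
from a first-moment envelope of the kind used by \citet{ag}, even for unbounded
covariates. Suppose that $R(t;\theta)\le H$ for all $t$ and
$|\theta-\theta_0|\le4\epsilon$, with $EH<\infty$. Let $\Theta$ be the ball of
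radius $\epsilon$ about $\theta_0$, and put
$R'(t)=\xi(t)\sum_k\exp(\theta_0^\top w_k+4\epsilon|w_k|)\le KH$. Writing
$\lesssim$ for an inequality up to a constant factor, we have
\[
\|R(t)\|\lesssim\xi(t)\sum_k\exp(\theta_0^\top w_k+2\epsilon|w_k|)
\le\{R(t;\theta_0)R'(t)\}^{1/2}\le KH .
\]
Hence $\sup_tE\|R(t)\|<\infty$, and \eqref{mass}--\eqref{F} give
$\int E\|R\|^2dF\lesssim E\{\delta R'(T)\}<\infty$.

\section{Discussion}\label{S:disc}
The counting process route to Theorem~\ref{thm} has four ingredients: convergence
of the risk set averages uniformly in time, Lenglart's inequality for the
log-likelihood and the information, a martingale central limit theorem for the
score, and a separate analysis of the residuals. Here Lemma~\ref{lem} and the
classical limit theorems replace all four. Since no process indexed by time has
to converge, the covariate paths and the ratios $\alpha_k$ need no continuity or
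bounded variation in $t$.

The simplification relies on independent and identically distributed subjects,
the usual sampling model for a cohort. The theories of \citet{ag} and \citet{ps}
also allow dependence between subjects, and our argument does not replace them
there.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{A:proof}
Besides the central limit theorem for independent and identically distributed
vectors, we use the following law of large numbers
\citep[Theorem~2]{jennrich}.
\begin{quote}
(LLN) If $f_1,f_2,\dots$ are independent and identically distributed random
continuous functions on a compact Euclidean set and $E|f_1|_\infty<\infty$, then
$Ef_1$ is continuous and $|n^{-1}\sum_{i\le n}f_i-Ef_1|_\infty\to0$ almost surely.
\end{quote}

\subsection{A lemma on double sums}
\begin{lemma}\label{lem}
Let $h_{ij}=h(D_i,D_j)$ be continuous vector-valued functions on $\Theta$ with
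$E|h_{11}|_\infty<\infty$, $\sigma^2=E|h_{12}|_\infty^2<\infty$ and
$E(h_{12}\mid D_1)=0$. Put $\bar h_i=n^{-1}\sum_jh_{ij}$. Then
\begin{itemize}
\item[(a)] $n^{-1}\sum_i|\bar h_i|_\infty^2=o_p(1)$;
\item[(b)] $n^{-1}\sum_i|\bar h_i(\theta_0)|^2=O_p(n^{-1})$;
\item[(c)] $n^{-1}\sum_i\bar h_i(\theta_0)=O_p(n^{-1})$, if also
$E(h_{12}\mid D_2)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_n=n^{-1}\sum_i|h_{ii}|_\infty=O_p(1)$. The numbers $|h_{ii}|_\infty/n$ have
average $d_n/n$ and mean square at most $d_n^2/n$. We may therefore omit the term
$j=i$ from $\bar h_i$. The $\bar h_i$ are identically distributed, so for (a) and
(b) Markov's inequality reduces the problem to the second moment of $\bar h_1$.

Given $D_1$, the terms $h_{12},h_{13},\dots$ are independent, identically
distributed and centered. Thus $E|\bar h_1(\theta_0)|^2\le\sigma^2/n$, which is (b).
Also $|\bar h_1|_\infty\to0$ almost surely by (LLN). Its square is at most the
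average of the identically distributed integrable variables $|h_{1j}|_\infty^2$,
$2\le j\le n$, so it is uniformly integrable. Hence $E|\bar h_1|_\infty^2\to0$,
which is (a).

For (c), $E(h_{ij}^\top h_{i'j'})=0$ unless $\{i,j\}=\{i',j'\}$, as we see by first
integrating over a subject who appears only once. Therefore
$E|n^{-2}\sum_{i\ne j}h_{ij}(\theta_0)|^2\le2\sigma^2/n^2$.
\end{proof}

\subsection{Normalization}
Since $\alpha_1=1$, we have $R_i(t;\theta)\ge\kappa_i$ for all $t$ and $\theta$, where
$\kappa_i=I\{T_i=\tau\}\exp(-X_i^*\max_\Theta|\beta_1|)$. By (A1), $s\ge E\kappa>0$.
By (A2), $s$ may be differentiated twice under the expectation and $\|s(t)\|$ is
bounded in $t$. Hence so are $\|1/s(t)\|$ and $\|\log s(t)\|$. Define
\[
\rho_i=\frac{R_i}{s},\qquad S_n=\frac1n\sum_i\rho_i=\frac{\bar R}{s},\qquad
u_i(\theta)=\delta_i\log
\frac{g_i(\theta)/s(T_i;\theta)}{g_i(\theta_0)/s(T_i;\theta_0)} .
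\]
Up to a term free of $\theta$, $n^{-1}\log L$ equals
\begin{equation}\label{ell}
\ell_n=\frac1n\sum_iu_i-\int\log S_n\,dF_n ,
\end{equation}
and $W_i=\dot u_i-\int\dot\rho_i\,dF$. For all $t$ and $\theta$,
\begin{equation}\label{center}
E\rho=1,\qquad E\dot\rho=0,\qquad E\ddot\rho=0 .
\end{equation}
Because $S_n\ge n^{-1}\sum_i\kappa_i/\sup s$, there is a constant $c>0$ such that,
with probability tending to one, $S_n\ge c$ for all $t$ and $\theta$. All bounds
below that involve $1/S_n$ or $\log S_n$ are made on this event.

Put $p(t,z;\theta)=\xi(t)g(t,X(t),z;\theta)/s(t;\theta)$ and write $\mu$ for
$\mu_{t,X(t)}$. Then \eqref{mass}--\eqref{F} become
\begin{equation}\label{dens}
\int p\,d\mu=\rho,\qquad
E\{\delta\phi(T,Z)\}=E\iint\phi\,p(\theta_0)\,d\mu\,dF .
\end{equation}
By (A2), $E\|u\|$ and $E|\dot u|_\infty^2$ are finite. By \eqref{dens}, (A2) and
$\|\rho\|\lesssim\|R\|$,
\begin{equation}\label{mom}
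E\{\delta\|\rho(T)\|\}=\int E\{\rho(\theta_0)\|\rho\|\}\,dF
\le\int E\|\rho\|^2\,dF<\infty .
\end{equation}

We apply Lemma~\ref{lem} twice. In both cases \eqref{mom} supplies the moments.
First take $h_{ij}=\delta_i\,(\rho_j-1,\dot\rho_j,\ddot\rho_j)(T_i)$. For $j\ne i$ it
is centered given $D_i$, by \eqref{center}. Parts (a) and (b) give
\begin{equation}\label{one}
\begin{gathered}
e_n:=\int\|S_n-1\|^2\,dF_n=o_p(1),\\
\int\{(S_n-1)^2+|\dot S_n|^2\}\,dF_n=O_p(n^{-1})\quad\text{at }\theta_0 .
\end{gathered}
\end{equation}
Next take $h_{ij}=\delta_j\dot\rho_i(T_j)-\int\dot\rho_i\,dF$. For $j\ne i$ it is
centered given $D_i$ by the definition of $F$, and given $D_j$ by \eqref{center}.
Here $\bar h_i$ is $\Delta_i:=\int\dot\rho_i\,d(F_n-F)$, so parts (a) and (c) give
\begin{equation}\label{two}
\frac1n\sum_i|\Delta_i|_\infty^2=o_p(1),\qquad
\frac1n\sum_i\Delta_i(\theta_0)=O_p(n^{-1}).
\end{equation}

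\subsection{Consistency}
Let $\ell=Eu$, which may be differentiated twice under the expectation. Since
$S_n\ge c$, the chain rule gives $\|\log S_n\|\lesssim\|S_n-1\|+\|S_n-1\|^2$. The
integral in \eqref{ell} thus has norm $\lesssim e_n^{1/2}+e_n$. Applying (LLN) to
$(u_i,\dot u_i,\ddot u_i)$, we obtain
\begin{equation}\label{unif}
\|\ell_n-\ell\|=o_p(1).
\end{equation}
In \eqref{dens} take $\phi=p(\theta)/p(\theta_0)$, with $0/0=0$. This gives
$E\{\delta e^{u(\theta)}\}=\int E\rho\,dF=E\delta$. As $u=0$ when $\delta=0$, we get
$Ee^{u(\theta)}=1$, and so
\[
\ell(\theta)=E\{u(\theta)+1-e^{u(\theta)}\}\le0=\ell(\theta_0).
\]
Equality requires $u(\theta)=0$ almost surely, which (A3) excludes for
$\theta\ne\theta_0$. By continuity and compactness, $\ell$ is bounded above by a
negative constant outside any neighborhood of $\theta_0$. But
$\ell(\hat\theta)\ge-2|\ell_n-\ell|_\infty=o_p(1)$. This proves (i).

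Identifiability is used nowhere else. Without it we still have $\ell\le0$, so $A$,
being nonsingular, is positive definite. Then $\theta_0$ is the unique maximizer
of $\ell$ on a small ball, which gives the local form stated in
Section~\ref{S:mar}.

\subsection{Asymptotic normality}
Since $\dot S_n/S_n=\dot S_n-\dot S_n(S_n-1)/S_n$, differentiating \eqref{ell} gives
\[
\dot\ell_n=\frac1n\sum_iW_i-\frac1n\sum_i\Delta_i
+\int\frac{\dot S_n(S_n-1)}{S_n}\,dF_n .
\]
At $\theta_0$ the last two terms are $O_p(n^{-1})$, by \eqref{two} and \eqref{one}.
We have $E|W|_\infty^2<\infty$ by \eqref{mom}. Also
$EW(\theta_0)=\dot\ell(\theta_0)=0$, by \eqref{center} and because $\theta_0$ is an
interior maximum of $\ell$. The central limit theorem now gives
$\sqrt n\,\dot\ell_n(\theta_0)\to N(0,B)$ in distribution.

With probability tending to one, $\hat\theta$ lies in an open ball about $\theta_0$
contained in $\Theta$. Then $\dot\ell_n(\hat\theta)=0$, so
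\[
\dot\ell_n(\theta_0)=A_n(\hat\theta-\theta_0),\qquad
A_n=-\int_0^1\ddot\ell_n\{\theta_0+a(\hat\theta-\theta_0)\}\,da .
\]
By \eqref{unif} and (i), both $A_n$ and $\hat A=-\ddot\ell_n(\hat\theta)$ converge in
probability to $-\ddot\ell(\theta_0)=A$. Slutsky's lemma gives (ii).

\subsection{The sandwich estimator}\label{A:sand}
It remains to show that $\hat B\to B$. Substituting $\bar R=sS_n$ in $\hat W_i$ gives
\[
W_i-\hat W_i=\delta_i\frac{\dot S_n}{S_n}(T_i)+\Delta_i
+\int\partial\{\rho_i(S_n^{-1}-1)\}\,dF_n .
\]
The last integrand is $\lesssim\|\rho_i\|\,\|S_n-1\|$ in norm. By the
Cauchy--Schwarz inequality,
\[
\frac1n\sum_i|W_i-\hat W_i|_\infty^2\lesssim
e_n+\frac1n\sum_i|\Delta_i|_\infty^2
+e_n\cdot\frac1{n^2}\sum_{i,j}\delta_j\|\rho_i(T_j)\|^2 .
\]
The final double average is $O_p(1)$ by \eqref{mom}: its off-diagonal part has
bounded expectation, and its diagonal part is at most
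$\{n^{-1}\sum_i\delta_i\|\rho_i(T_i)\|\}^2$. By \eqref{one} and \eqref{two}, the
right side is therefore $o_p(1)$. Since $n^{-1}\sum_i|W_i|_\infty^2=O_p(1)$, the
Cauchy--Schwarz inequality now gives
$\hat B=n^{-1}\sum_iW_i(\hat\theta)^{\otimes2}+o_p(1)$. This tends to $B$ in
probability, by (LLN) for $W_i^{\otimes2}$ and (i). This proves (iii). \qed

\section{Proof of Proposition~\ref{prop}}\label{A:info}
This is the standard information identity for hazard models; compare \citet{ej}.
The additional hypothesis lets us differentiate the first part of \eqref{dens},
giving $\int\dot p\,d\mu=\dot\rho$ and $\int\ddot p\,d\mu=\ddot\rho$. The second part
extends to signed $\phi$ whenever $E|\delta\phi(T,Z)|<\infty$. Evaluate everything at
$\theta_0$. The variable $\ddot u+\dot u^{\otimes2}=\delta(\ddot p/p)(T,Z)$ is
integrable, with mean $\int E\ddot\rho\,dF=0$. Hence $A=E\dot u^{\otimes2}$.

Let $J(t)=\int_0^t\dot\rho\,dF$, so that $J(\tau)=J(T)$ and $W=\dot u-J(T)$. For a
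subject at risk at time $t$, $J(t)$ depends only on the covariates up to $t$.
Taking $\phi=(\dot p/p)J^\top$ in \eqref{dens} gives
$E\{\dot uJ(T)^\top\}=E\int\dot\rho J^\top dF$. Since $F$ is absolutely continuous, the
product rule yields
\[
E\{\dot uJ(T)^\top+J(T)\dot u^\top\}
=E\int(\dot\rho J^\top+J\dot\rho^\top)\,dF=EJ(T)^{\otimes2}.
\]
Expanding $W^{\otimes2}$ now gives $B=E\dot u^{\otimes2}$.

Finally, the first term of $\hat W_i$ is $\dot u_i-\delta_i(\dot S_n/S_n)(T_i)$. Its
mean square distance from $\dot u_i$ is $\lesssim e_n$, uniformly in $\theta$. As at
the end of Section~\ref{A:sand}, the average of its outer products at
$\hat\theta$ tends in probability to $E\dot u(\theta_0)^{\otimes2}=B$. \qed

\end{document}
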